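# Tight Runtime Bounds for Evolving Conjunctions with AND and OR under Every Tree Size Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Lissovoi and Oliveto proved that RLS-GP, given the binary AND and OR functions and the complete truth table, evolves the conjunction of $n$ variables in $O(\ell n\log^2 n)$ expected iterations when trees are limited to $\ell=(1+c)n$ leaves. Their lower bound is $\Omega(n\log n)$, and they left the analysis without a size limit open. In this paper, we determine the expected runtime of the same algorithm for every limit $\ell\ge n$. It is

$$\Theta\!\left(n\log n+\frac{n^2\log(\ell-n+2)}{\ell-n+1}\right).$$

In particular, it is $\Theta(n\log n)$ for all $\ell\ge(1+c)n$, and the same holds with no limit at all. The upper bound extends to every initial tree, at an additive cost linear in the size of that tree. To obtain these results, we construct a potential function which combines the fitness of a program with the positions of its disjunctions.

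## 1 Introduction

Genetic Programming (GP) searches for a program with a prescribed behaviour by repeatedly varying syntax trees and keeping those that perform well [9]. Its first runtime analyses concerned problems in which only the structure of the tree is evaluated [7]. For some of these, bounds that need no assumption on the growth of the tree are now available [3].

Boolean conjunctions are the standard benchmark for programs with an input/output behaviour. If AND is the only available function, the local search algorithm RLS-GP evolves $\mathrm{AND}_n=x_1\wedge\dots\wedge x_n$ from the complete truth table in $\Theta(n\log n)$ expected iterations [10, 11]. Doerr, Lissovoi and Oliveto [4] added the unnecessary function OR and allowed mutation to delete whole subtrees. For a limit of $\ell=(1+c)n$ leaves, with $c>0$ constant, they proved an upper bound of $O(\ell n\log^2n)=O(n^2\log^2 n)$ and a lower bound of $\Omega(n\log n)$. The journal version [5] has the same bounds and transfers them to disjunctions. We are not aware of a later improvement; recent work on conjunctions has turned to Cartesian GP [1].

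These bounds differ by a factor of $n\log n$. Moreover, the upper bound grows with $\ell$, whereas the experiments in [4] show shorter runs for larger limits. It covers neither limits close to $n$ nor the absence of a limit, and the latter is posed as an open problem in [4].

In this paper, we close the gap for all limits, without changing the algorithm. We show that the expected runtime is $\Theta(n\log n)$ whenever $\ell-n=\Omega(n)$, including $\ell=\infty$. Hence the presence of OR costs only a constant factor, and no bloat control is needed. This remains true for any initial tree with $O(n\log n)$ leaves.

Afterwards we show that tighter limits slow the algorithm down, by proving a matching lower bound for them too. The runtime is $\Theta(n^2)$ for $\ell=n$, and it is $O(n\log n)$ only if $\ell-n=\Omega(n)$.

The analysis in [4] relies on insertions at the root, which is the source of the factor $\ell$. We use all nodes without an OR ancestor, and must overcome two obstacles. First, a tree may have very few such nodes. We show that mutation then tends to dismantle its disjunctions. Second, an accepted substitution may destroy progress. For example, $(x_1\vee x_2)\wedge((x_1\wedge x_3)\vee x_1)$ is equivalent to $x_1$. Replacing its last leaf by $x_4$ preserves the fitness, yet the new program implies no variable at all. We control such losses by separating variables with few copies, to which an argument of Hansel [6] applies, from variables with many copies, which are rarely lost.

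## 2 Preliminaries

We use the setting of [4]. Programs are binary trees with functions $\{\mathrm{AND},\mathrm{OR}\}$ and leaf labels $\{x_1,\dots,x_n\}$. The fitness $f(X)$ is the number of the $2^n$ inputs on which $X$ differs from $\mathrm{AND}_n$.

**Algorithm 1: RLS-GP with subtree deletion and size limit $\ell\in\{n,n+1,\dots\}\cup\{\infty\}$.** The first iteration turns the empty tree into a leaf with a uniformly random label. Every further iteration does the following.

1. Choose an operation, a label $x_j$ and a function $\circ$, independently and uniformly at random.
2. Apply the operation to a copy of the current tree $X$.
   - *Insertion:* replace a uniformly chosen node $v$ by $v\circ x_j$, with the two children in random order.
   - *Deletion:* choose a node $v$ uniformly and replace its parent by its sibling. If $v$ is the root, nothing changes.
   - *Substitution:* give a uniformly chosen leaf the label $x_j$.
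3. Accept the result if it has at most $\ell$ leaves and fitness at most $f(X)$.

The runtime $T$ is the number of iterations until $f(X)=0$. We put $k=\ell-n$ and write $\lg$ for the binary logarithm. Throughout, $n$ is sufficiently large, and no hidden constant depends on $\ell$ or on the initial tree. Primes mark quantities after one iteration.

Let $X$ have $s$ leaves and compute the function $g$. Put $\chi=1$ if $s<\ell$, and $\chi=0$ if the tree is *full*, that is, $s=\ell$. The function $g$ is monotone, false on the all-false input and true on the all-true input. Hence

$$h:=\lg(f(X)+1)=\lg|g^{-1}(1)|\in\{0\}\cup[1,n],$$

and $h$ never increases.

Let $z^i$ be the input in which only $x_i$ is false. The variable $x_i$ is *expressed* if $g(z^i)=0$, or equivalently $g\le x_i$. Otherwise it is *missing*. It is *absent* if it labels no leaf. We write $m$ and $a$ for the numbers of missing and absent variables. The tree is optimal exactly when $m=0$.

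The *depth* $d(v)$ of a node is the number of its proper ancestors that are OR nodes; AND nodes are not counted. The nodes of depth $0$ form the *core*. A *block* is a subtree rooted at an OR node of the core, and its two *branches* are the subtrees at the children of that node. Thus $g$ is the conjunction of the core leaves and the blocks, which we call its *conjuncts*. Let $D$ be the sum of the depths of all leaves, and let $y_i$ be the number of non-core leaves labelled $x_i$.

Let $g_v\ge g$ be the function computed when the subtree at $v$ is replaced by the constant true. The node $v$ is *redundant* if $g_v=g$. If $v$ is an ancestor of $u$, then $g_v\ge g_u$, so ancestors of non-redundant nodes are non-redundant. A leaf $v$ labelled $x_i$ is *critical* if $g(z^i)=0$ and $g_v(z^i)=1$. Core leaves already appear in the analysis of [4], and leaves are classified in a similar spirit in [3]. Finally, let $\kappa$ be the number of critical core leaves, and let

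$$\rho=\chi\cdot\#\{\text{core nodes}\}+\#\{\text{redundant core leaves}\}.$$

For a function $\varphi$ of the tree, we use the rescaled drift

$$\mathcal D\varphi=3(2s-1)\,E[\varphi(X')-\varphi(X)\mid X].$$

This is the sum, over all accepted mutations, of the change in $\varphi$ times the *rate* of the mutation. The rates are:

- $1/(2n)$ for inserting a given label with a given function at a given node;
- $1$ for deleting a given node;
- $(2s-1)/(sn)\in[1/n,2/n)$ for substituting a given label at a given leaf.

**Lemma 2.1.**

(a) *A core leaf labelled $x_i$ is critical if all other conjuncts are true on $z^i$, and redundant otherwise. In either case, every other leaf labelled $x_i$ is redundant.*

(b) *Deleting a redundant node or a child of an OR node is always accepted. Every accepted insertion or deletion satisfies $g'\le g$.*

(c) *If an accepted mutation makes an expressed variable $x_i$ missing, then it is a substitution at a critical leaf labelled $x_i$, and the new label is missing in $X$.*

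(d) *A critical core leaf labelled $x_i$ remains a core leaf under every accepted deletion, and under every accepted insertion of a label other than $x_i$. An accepted substitution can change its label only to a missing variable.*

(e) *For every $j$, accepted mutations with $g'=g\wedge x_j$ have total rate at least $\rho/(2n)$.*

*Proof.* (a) For the core leaf $v$ we have $g=x_i\wedge g_v$, where $g_v$ is the conjunction of the other conjuncts. By monotonicity, $g_v=g$ if and only if $g_v(z^i)=0$. Replacing another leaf labelled $x_i$ by true could only matter when $x_i$ is false, and then $v$ makes the tree false.

(b) AND-insertions and deletions of a child of an OR node give $g'\le g$. OR-insertions and deletions of a child of an AND node give $g'\ge g$, so they are accepted only if $g'=g$. Deleting a child $v$ of an AND node gives $g'=g_v$.

(c) By (b), the mutation is a substitution at some leaf $v$, say with new label $x_j$. It raises the output on $z^i$, so $v$ is critical with label $x_i$. If $x_j$ were expressed, the new leaf would be true on every input satisfying $g$. Then $g'\ge g$ and $g'\ne g$, and the mutation would be rejected.

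(d) Let $u$ be the leaf. Deleting $u$ or an ancestor of $u$, or OR-inserting another label at such a node, gives $g'(z^i)\ge g_u(z^i)=1$. By (b), this is rejected. Relabelling $u$ also gives $g'(z^i)=1$, so (c) applies.

(e) Consider the AND-insertions of $x_j$ at core nodes if $\chi=1$, and the substitutions of $x_j$ at redundant core leaves. ∎

By (a), critical core leaves carry distinct expressed variables, so $\kappa\le n-m$. The next lemma is an instance of Kraft's equality for binary trees.

**Lemma 2.2.** *If $g(z)=0$, there is a set $S$ of leaves, all false on $z$, such that the tree is false whenever the leaves of $S$ are false, regardless of the values of the other leaves. For every $r$, at most $2^r$ leaves of $S$ have depth at most $r$. If a given block is false on $z$, then $S$ can be chosen inside it.*

*In particular, at most $2^r$ critical leaves with a given label have depth at most $r$.*

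*Proof.* Descend from the root through false nodes, entering one false child at each AND node and both children at each OR node. The descent can be directed to any false block. The set $S$ of leaves reached forces the output to be false and satisfies $\sum_{v\in S}2^{-d(v)}=1$. For $z=z^i$, it must contain every critical leaf labelled $x_i$. ∎

The proof of the following lemma adapts the random deletion argument for Hansel's lemma [6].

**Lemma 2.3.** *We have $\sum_{x_i\text{ missing}}2^{-y_i}\le h\le m$. If $\ell$ is finite, then $m\le k+2h$.*

*Proof.* An input satisfying $g$ sets all expressed variables to true, so $h\le m$.

At every OR node, independently discard one of the two children at random. What remains is a conjunction that implies $g$, so it omits at most $h$ variables.

Let $x_i$ be missing, and evaluate the original tree on $z^i$. There are exactly $y_i$ leaves labelled $x_i$. They are false and the root is true, so the path from each of them to the root contains a false child of a true OR node. These are at most $y_i$ children, and their parents are distinct. With probability at least $2^{-y_i}$ all of them are discarded, and then $x_i$ is omitted. Taking expectations proves the first inequality.

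Each expressed variable occupies a leaf, so $\sum_{x_i\text{ missing}}y_i\le\ell-(n-m)=k+m$. Since $2-y\le2\cdot2^{-y}$ for all integers $y\ge0$, summing over the missing variables gives $2m-(k+m)\le2h$. ∎

A full tree satisfies $\rho+D\ge s-\kappa\ge k+m\ge k+h$. We therefore have

$$\rho+D\ge s\ \text{ if }\chi=1,\qquad\text{and}\qquad\frac{\rho+D}{s}\ge\frac{k+h}{\ell}\ \text{ for every tree if }\ell<\infty.\tag{1}$$

We convert drift estimates into runtime bounds with the additive drift theorem, in the following standard form.

**Theorem 2.4 (additive drift [8]).** *Let $(X_t)$ be a Markov chain with a fixed initial state, $\tau$ the hitting time of a set of states, $\varphi$ a real function on the states, and $\delta>0$.*

(a) *If $\varphi\ge0$ and $E[\varphi(X_t)-\varphi(X_{t+1})\mid X_t]\ge\delta$ whenever $t<\tau$, then $E[\tau]\le\varphi(X_0)/\delta$.*

(b) *If $\varphi$ is bounded, $E[\tau]<\infty$, and $E[\varphi(X_t)-\varphi(X_{t+1})\mid X_t]\le\delta$ whenever $t<\tau$, then $E[\tau]\ge(\varphi(X_0)-E[\varphi(X_\tau)])/\delta$.*

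## 3 Complete truth table

In this section, we prove the upper bound for all size limits. We first recall the known lower bound. Its proof is a coupon collector argument that does not involve $\ell$.

**Theorem 3.1 ([4, Theorem 3.1]).** *For every $\ell\ge n$, including $\ell=\infty$, RLS-GP has $E[T]=\Omega(n\log n)$ on $\mathrm{AND}_n$.*

By Lemma 2.1(e), progress is easy when $\rho$ is large. Our first aim is a potential that decreases when $\rho$ is small compared with $D$.

Call a non-core leaf *tight* if it has depth $1$ and is not redundant, and *loose* otherwise. Let $A$ be the number of tight leaves; there are at most $D-A$ loose leaves. Two leaves of depth $1$ with the same label in the same branch are both redundant. Hence a block contains at most $2n$ tight leaves.

Loose leaves make a weighted size of the tree shrink. Define

$$W=\sum_{\text{nodes }v}w(d(v)),\qquad w(0)=w(1)=20,\quad w(2)=19,\quad w(d)=15\ \text{ for }d\ge3.$$

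**Lemma 3.2.** $\ \mathcal DW\le40\rho-(D-A)/2+A/200$.

*Proof.* Let $v$ be a node of depth $d$, and let $q_v$ be the fraction of labels whose OR-insertion at $v$ is accepted.

An AND-insertion at $v$ increases $W$ by $2w(d)$. An OR-insertion adds nodes of depths $d$ and $d+1$ and moves the subtree of $v$ one level deeper. Since $w$ is non-increasing, it increases $W$ by at most $2w(d+1)$. So the insertions at $v$ contribute at most $\chi w(d)+q_vw(d+1)$ to $\mathcal DW$.

Each OR ancestor of $v$ admits two accepted deletions, one for each child. One removes $v$, and the other lowers the depth of $v$ by one. We charge these effects to $v$ as well. The core nodes are charged at most $40\rho$ in total, and a node of depth $d\ge1$ is charged at most

$$w(d)+q_vw(d+1)-d\,w(d)+d\,\bigl(w(d-1)-w(d)\bigr).$$

This equals $19q_v$ for $d=1$. It is at most $-2$ for $d=2$, at most $-3$ for $d=3$, and at most $30-15d$ for $d\ge4$. Thus it is at most $-d$ for all $d\ge2$.

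Substitutions do not change $W$. Two effects remain uncharged, and both are negative: deleting a child of an OR node also removes that OR node, and deleting a child of an AND node removes nodes without changing any other depth. We use some of these effects to pay for the nodes of depth $1$.

Fix a block $b$. Let $q$ be the maximum of $q_v$ over its non-redundant nodes, or $0$ if there are none. Consider one of its branches, and suppose that its nodes of depth $1$ include $\alpha$ tight leaves, $\beta$ redundant leaves and $\omega$ OR nodes. Together with the AND nodes joining them, the branch has $2(\alpha+\beta+\omega)-1$ nodes of depth $1$. At least $2\alpha-1$ of these are tight leaves or their ancestors, and hence non-redundant. The nodes of depth $1$ are therefore charged at most $19(2\alpha q+2\beta+2\omega)$.

Suppose that the branch is not a single leaf. Each of the $\beta$ redundant leaves then has an AND parent, and deleting the leaf contributes $-40$. Each of the $\omega$ OR nodes is removed by two deletions of its children, which contributes $-40$ as well. The total for the branch is thus at most $38\alpha q-\beta$. If the branch is a single leaf, deleting it also removes the root of $b$, and the total is at most $19-20\le38\alpha q-\beta$.

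It remains to bound $q$. Let $v$ be a non-redundant node of $b$, and choose $z$ with $g(z)=0$ and $g_v(z)=1$. Then $b$ is false on $z$. Take $S$ inside $b$ as in Lemma 2.2, and let $\tilde z\ge z$ be the input that is false exactly on the labels of $S$. We have $g(\tilde z)=0$ and $g_v(\tilde z)=1$. An OR-insertion at $v$ of a label not occurring in $S$ gives $g'(\tilde z)=1$ and is rejected. Let $D_b$ be the sum of the depths of the leaves of $b$ that have depth at least $2$. Lemma 2.2 with $r=152$ yields

$$q\le\frac{2^{152}+D_b/152}{n}.$$

If $b$ has $A_b\le2n$ tight leaves, it follows that $38A_bq\le A_b/200+D_b/2$ for large $n$. The nodes of $b$ of depth at least $2$ are charged at most $-D_b$. Summing over all blocks and using $\sum_bD_b+\sum\beta=D-A$ proves the claim. ∎

Tight leaves need not make the tree shrink. Instead, they supply new critical core leaves.

**Lemma 3.3.** $\ \mathcal D\kappa\ge A-10(D-A)-2\rho$.

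*Proof.* Let $u$ be a tight leaf. Write $g=G\wedge(G_1\vee G_2)$, where $G_1$ is computed by the branch containing $u$ and $G_2$ by the other branch of its block. At rate $1$ the other branch is deleted, and $u$ becomes a core leaf of a tree computing $G\wedge G_1$. If replacing $u$ by true left $G\wedge G_1$ unchanged, it would also leave $g$ unchanged. So $u$ is non-redundant in the new tree, and hence critical. These gains contribute $A$.

We now bound the rate at which critical core leaves are lost, using parts (a) and (d) of Lemma 2.1.

*Mutations at core nodes.* An accepted deletion causes no loss. Neither does an accepted relabelling of a critical core leaf: the new label $x_j$ was missing, so the leaf is again critical, and no other core leaf is labelled $x_j$. An accepted insertion of $x_j$, or a substitution of $x_j$ at a redundant core leaf, can only affect a critical core leaf labelled $x_j$. There is at most one such leaf, so these losses have total rate at most $2\rho$.

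A mutation at a non-core node changes only the block $b$ containing that node. A critical core leaf labelled $x_i$ is then lost only if the value of this conjunct on $z^i$ changes from true to false.

*Deletions at non-core nodes.* For such a change, the sibling of the deleted node must be false on $z^i$ and have a true parent. From each such sibling, descend through false nodes to a leaf, which is labelled $x_i$. Different siblings lead to different leaves, because each is the top of the maximal path of false nodes above its leaf. So at most $y_i$ deletions cause the loss. All non-core leaves labelled $x_i$ are redundant, and hence loose. Summing over the critical core leaves gives a rate of at most $D-A$.

*Insertions and substitutions at non-core nodes.* The mutation must be an AND-insertion or a substitution, its label must be $x_i$, and the other branch of $b$ must already be false on $z^i$. That branch contains a leaf labelled $x_i$, which is loose. If $b$ has $\lambda_b$ loose leaves, at most $\min\{n,\lambda_b\}$ labels are thus possible, each causing at most one loss. The block has at most $2n+\lambda_b$ leaves, so for each label these mutations have rate at most $3(2n+\lambda_b)/n$. The rate of losses due to $b$ is at most

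$$3(2n+\lambda_b)\min\{n,\lambda_b\}/n\le9\lambda_b.$$

Summing over the blocks gives at most $9(D-A)$. ∎

Let $P=W-\kappa/40$, so that $0\le P\le40s$. Lemmas 3.2 and 3.3 give

$$\mathcal DP\le41\rho-\frac{D-A}{4}-\frac A{50}\le41\rho-\frac D{50}.\tag{2}$$

We next turn to the fitness. As in [4], we estimate how many variables are false in a typical input satisfying $g$. Our estimate is in terms of $m$ rather than $n$.

**Lemma 3.4.** *If $X$ is not optimal, then $\displaystyle\mathcal Dh\le-\frac{\rho\,h}{4n\lg(4m/h)}$.*

*Proof.* Let $p_j$ be the fraction of the inputs satisfying $g$ in which $x_j$ is false, and let $p=\sum_jp_j$. Replacing $g$ by $g\wedge x_j$ changes $h$ by $\lg(1-p_j)\le-p_j$. As $h$ never increases, Lemma 2.1(e) gives $\mathcal Dh\le-\rho p/(2n)$.

Let $|z|_0$ be the number of false variables in $z$, and put $\theta=h/(4m)$. Only missing variables can be false in an input satisfying $g$. By Jensen's inequality,

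$$2^h\theta^{p}\le\sum_{z:\,g(z)=1}\theta^{|z|_0}\le(1+\theta)^m\le2^{2\theta m}=2^{h/2}.$$

Hence $p\ge h/(2\lg(4m/h))$. ∎

This is a multiplicative drift as long as $m=O(h)$. If $m$ is much larger than $h$, then by Lemma 2.3 most missing variables have many copies. We show that in this case the number of such variables decreases instead.

**Lemma 3.5.** *There is a function $\Phi$ with $0\le\Phi=O(\log(m+1))$ such that every non-optimal tree satisfies*

$$\mathcal D\Phi\le-\frac{\rho}{4n}+\frac{\rho+D}{16800\,n}.$$

*Proof.* Fix the constants $r=8\cdot16800$, $M=r2^r$ and $Q=r2^M$. Call $x_i$ *crowded* if $y_i>M$. Let $B$ be the number of variables that are both crowded and missing, and let $V=B+Qh$. By Lemma 2.3,

$$m-B\le2^Mh\le V/r\qquad\text{and}\qquad m\le V.$$

By Lemma 2.1(e), variables leave the set counted by $B$ at total rate at least $\rho B/(2n)$. They can enter it in two ways.

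First, a missing variable that is not crowded may become crowded and stay missing. It has no core leaves, so it must gain a copy through an insertion or through a substitution at a non-core leaf. For a fixed variable, this has rate at most $(2\chi s+2D)/n\le4(\rho+D)/n$, by (1). The total rate is at most $4(\rho+D)V/(rn)$.

Second, an expressed variable $x_i$ may become missing. By Lemma 2.1(c), this requires the substitution of a missing variable at a critical leaf labelled $x_i$. Such a step does not increase $y_i$, so $x_i$ must be crowded already. There are at most $D/M$ crowded variables. By Lemma 2.2, their critical leaves of depth at most $r$ number at most $2^rD/M=D/r$. The whole tree has at most $D/r$ leaves of larger depth. The total rate is therefore at most $(2D/r)(2m/n)\le4DV/(rn)$.

Since $h$ never increases, we obtain

$$\mathcal DV\le-\frac{\rho B}{2n}+\frac{8(\rho+D)V}{rn}.\tag{3}$$

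As in the proof of the multiplicative drift theorem [2], let $\Lambda(0)=0$ and $\Lambda(x)=1+\ln x$ for $x\ge1$. Then $\Lambda(x')-\Lambda(x)\le(x'-x)/x$ for all $x\ge1$ and $x'\in\{0\}\cup[1,\infty)$. Define

$$\Phi=\Lambda(V)+\lg(8Q)\,\Lambda(h).$$

Since $h\le m$ and $V\le(Q+1)m$, we have $\Phi=O(\log(m+1))$. Furthermore,

$$\mathcal D\Phi\le\frac{\mathcal DV}{V}+\lg(8Q)\,\frac{\mathcal Dh}{h}.$$

If $B>Qh$, then $B/V>1/2$, and the claim follows from (3) and $\mathcal Dh\le0$. If $B\le Qh$, then $m\le V\le2Qh$. Lemma 3.4 then bounds the second summand by $-\rho/(4n)$, and (3) bounds the first by $8(\rho+D)/(rn)$. ∎

The positive term in each of the bounds for $P$ and $\Phi$ is absorbed by a negative term of the two. This yields the upper bound.

**Theorem 3.6.** *Consider RLS-GP on $\mathrm{AND}_n$ with any size limit $\ell\ge n$, started from any tree with $s_0\le\ell$ leaves. Then*

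$$E[T]=O\!\left(s_0+n\log n+\frac{n^2\log(\ell-n+2)}{\ell-n+1}\right).$$

*For $\ell=\infty$, the bound holds without the last term.*

*Proof.* An empty tree becomes a leaf in one iteration, so assume $s_0\ge1$. Let $\Psi=P+168\,n\,\Phi$. Then $0\le\Psi=O(s+n\log(m+1))$. By (2) and Lemma 3.5, every non-optimal tree satisfies

$$\mathcal D\Psi\le41\rho-\frac D{50}-42\rho+\frac{\rho+D}{100}\le-\frac{\rho+D}{100}.$$

Undoing the rescaling gives

$$E[\Psi(X)-\Psi(X')\mid X]\ge\frac{\rho+D}{600\,s}.\tag{4}$$

If $2n\le\ell\le\infty$, then by (1) the right-hand side is at least $1/1200$. Theorem 2.4(a) gives $E[T]=O(s_0+n\log n)$.

Now let $\ell<2n$ and $K=k+1$. Phase $0$ consists of the iterations that start with $1\le h\le K$, and phase $j\ge1$ of those that start with $2^{j-1}K<h\le2^jK$. Each phase is an interval of time, because $h$ never increases.

In phase $j\ge0$, Lemma 2.3 gives $m\le3\cdot2^jK$, so $\Psi=O(n(j+\log(K+1)))$. By (1) and (4), the expected decrease of $\Psi$ per iteration is $\Omega(2^jK/n)$. Applying Theorem 2.4(a) to each phase, we conclude that

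$$E[T]=O\!\left(\sum_{j\ge0}\frac{n^2\,(j+\log(K+1))}{2^jK}\right)=O\!\left(\frac{n^2\log(K+1)}{K}\right).\qquad∎$$

## 4 Small tree size limits

For $\ell-n=o(n)$, the bound of Theorem 3.6 exceeds that of Theorem 3.1. In this section, we show that the larger bound is the correct one.

**Theorem 4.1.** *For every size limit $\ell\ge n$, the runtime of RLS-GP on $\mathrm{AND}_n$, started from the empty tree, satisfies*

$$E[T]=\Theta\!\left(n\log n+\frac{n^2\log(\ell-n+2)}{\ell-n+1}\right).$$

*For $\ell=\infty$, we have $E[T]=\Theta(n\log n)$.*

To prove this theorem, we first show that the tree becomes nearly full while linearly many variables are still absent. From then on, a new variable needs either a free leaf position or a duplicate leaf to overwrite. We will see that both are scarce. Throughout this section, $\varepsilon=10^{-7}$ and $K=k+1$.

**Lemma 4.2.** *Let $n\le\ell\le2n$, and let $\tau$ be the first time at which $h\le\varepsilon n$. Then $E[\tau]=O(n)$.*

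*Proof.* While $h>\varepsilon n$, Lemma 3.4 gives $\mathcal Dh\le-\rho\varepsilon/(4\lg(4/\varepsilon))$. Consider the potential $P+168\,\varepsilon^{-1}\lg(4/\varepsilon)\,h$, which is non-negative and $O(n)$. By (2), its rescaled drift is at most $-(\rho+D)/50$. By (1), its expected decrease per iteration is at least $(k+h)/(300\ell)\ge\varepsilon/600$. Theorem 2.4(a) applies. ∎

Call a leaf *unique* if no other leaf has its label. An *anchor* is a unique core leaf; anchors are critical. Let $\sigma$ be the number of leaves that are not anchors, and let $U$ be the number of unique non-core leaves. A node is *bare* if its subtree contains no anchor. We measure the room that is available, or that large deletions could free, by

$$R=\ell-s+\#\{\text{bare internal nodes}\}.$$

Suppose that $K\le\varepsilon n$ and $h\le\varepsilon n$. Then $m\le3\varepsilon n$ by Lemma 2.3. The label $x_i$ of a unique non-core leaf is missing, since the other branch of its block is true on $z^i$. At most $2(s-(n-a))\le2(k+a)$ leaves are not unique. There are at most $\sigma$ bare internal nodes, and $\ell-s\le k+a$. Hence

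$$a+U\le3\varepsilon n,\qquad\sigma\le2(k+a)+U\le8\varepsilon n,\qquad0\le R\le12\varepsilon n,\qquad n/2\le s\le2n.\tag{5}$$

We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

**Lemma 4.3.** *Suppose that $K\le\varepsilon n$ and $h\le\varepsilon n$.*

(a) *Every accepted deletion has $R'-R\le1$.*

(b) *We have $E[(R'-R)^+\mid X]\le3\sigma/n$.*

(c) *If $\chi=1$, then with probability at least $1/20$ the next iteration accepts an insertion with $R'\le R-1$ and $a'=a$.*

*Proof.* (a) By Lemma 2.1(d), the deleted node is bare and all anchors remain anchors. If the deleted subtree has $\nu$ leaves, then $s$ falls by $\nu$ and at least $\nu-1$ bare internal nodes disappear. No remaining node becomes bare.

(b) Let $c_j$ be the number of internal nodes whose subtree contains exactly one anchor, that anchor being labelled $x_j$. Each such node has a bare child, and the subtrees at these children are disjoint. Hence $\sum_jc_j\le\sigma$.

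There are at most $2\sigma$ bare nodes, so by (a) deletions contribute at most $2\sigma/(3s)$ to the expectation.

After an accepted insertion of $x_j$, all anchors with other labels are still anchors, by Lemma 2.1(d). The new internal node is offset by the increase of $s$, so $R'-R\le c_j$. The same bound holds for a substitution of $x_j$ at a leaf that is not an anchor. Together these mutations contribute at most $2\sigma/(3n)$.

If an anchor labelled $x_i$ is relabelled, the new label was missing, so no other anchor is affected and $R'-R\le c_i$. This contributes at most $\sigma/(3s)$. As $s\ge n/2$, the sum of the three contributions is at most $3\sigma/n$.

(c) Consider an AND-insertion at an anchor, using a label $x_j$ which is not absent, differs from the label of the anchor, and has $c_j=0$. It is accepted, leaves $a$ unchanged and creates no bare internal node. By (5), such an insertion has probability at least

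$$\frac16\cdot\frac{s-\sigma}{2s}\cdot\frac{n-a-1-\sigma}{n}\ge\frac1{20}.\qquad∎$$

Let $H_a=\sum_{i=1}^a1/i$, and define

$$Z=H_a-\frac{480R}{n},\qquad\psi(x)=-\ln(1+Ke^{-x}).$$

The term in $R$ pays for the iterations in which the tree is not full. The transformation $\psi$ discounts the faster progress made while $a$ is much larger than $K$.

**Lemma 4.4.** *If $K\le\varepsilon n$ and $h\le\varepsilon n$, then $E[\psi(Z)-\psi(Z')\mid X]\le70000\,K/n^2$.*

*Proof.* Let $\Delta=Z'-Z$. The number $a$ falls by at most one per iteration. Since (5) also holds for $X'$, we have $\Delta\ge-2$.

For $a$ to fall, an absent label must be inserted, or substituted at a leaf that is not unique. This has probability at most $(a/n)(\chi+\sigma/n)$ and lowers $H_a$ by $1/a$. Together with Lemma 4.3(b), this gives

$$E[\Delta^-\mid X]\le\frac\chi n+\frac{1441\,\sigma}{n^2}.\tag{6}$$

We next collect increases of $Z$. The insertions of Lemma 4.3(c) give $\Delta\ge480/n$. Now consider a branch containing $\nu\ge1$ unique leaves. It is deleted with probability at least $1/(12n)$, and this deletion is accepted and increases $a$ by at least $\nu$. By (5) and Lemma 4.3(a), it gives

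$$\Delta\ge\frac{\nu}{3\varepsilon n}-\frac{480}{n}\ge\frac{\nu}{6\varepsilon n},$$

and the last expression is at most $1$. The values $\nu$ sum to $U$ over all branches, so

$$E[\min\{\Delta^+,1\}\mid X]\ge\frac{24\chi}{n}+\frac{U}{72\varepsilon n^2}.\tag{7}$$

The derivative of $\psi$ is $\eta(x)=K/(K+e^x)$, which satisfies $e^{-|y|}\le\eta(x+y)/\eta(x)\le e^{|y|}$. Hence, for $y\ge-2$,

$$\psi(x)-\psi(x+y)\le\eta(x)\left(8y^--\tfrac13\min\{y^+,1\}\right).$$

When we insert (6) and (7), the terms in $\chi$ cancel. Using $\sigma\le2(k+a)+U$ and $1/(216\varepsilon)>11528$, we obtain

$$E[\psi(Z)-\psi(Z')\mid X]\le\frac{\eta(Z)}{n^2}\left(11528\,\sigma-\frac{U}{216\varepsilon}\right)\le\frac{23056\,\eta(Z)(k+a)}{n^2}.$$

Finally, (5) gives $Z\ge H_a-1$, so $e^Z\ge a/3$ and $\eta(Z)(k+a)\le3K$. ∎

We can now combine the lemmas.

*Proof of Theorem 4.1.* By Theorems 3.1 and 3.6, it remains to show $E[T]=\Omega(n^2\log(K+1)/K)$ for finite $\ell$.

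Let $C$ be an integer constant such that $E[\tau]\le Cn$ in Lemma 4.2. Put $\gamma=e^{-4C}/2$ and $\delta=\min\{\varepsilon,\gamma/10\}$. If $K>\delta n$, then $n^2\log(K+1)/K=O(n\log n)$ and Theorem 3.1 suffices. So assume $K\le\delta n$.

By Markov's inequality, $\tau\le4Cn$ with probability at least $3/4$. The number of labels never chosen in the first $4Cn$ iterations has expectation $(2-o(1))\gamma n$. Its variance is at most its expectation, since the corresponding events are pairwise negatively correlated. By Chebyshev's inequality, it is at least $\gamma n$ with probability $1-o(1)$. Thus, with probability at least $1/2$, we have $a\ge\gamma n$ at time $\tau$.

Condition on any such tree at time $\tau$. It has $Z\ge\ln(\gamma n)-1$, and so $\psi(Z)\ge-e\delta/\gamma\ge-1/3$. An optimal tree has $a=0$ and $Z\le0$, and so $\psi(Z)\le-\ln(K+1)$.

Lemma 4.4 applies at all times from $\tau$ on. The state space is finite, and the expected remaining time is finite by Theorem 3.6. By Theorem 2.4(b), this expected time is at least

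$$\frac{\ln(K+1)-1/3}{70000\,K/n^2}\ge\frac{n^2\ln(K+1)}{140000\,K}.$$

Multiplying by the probability $1/2$ completes the proof. ∎

We remark that exchanging AND and OR in every tree maps runs on $\mathrm{AND}_n$ to equally likely runs on the target $x_1\vee\dots\vee x_n$, with the same fitness values. This is the symmetry used in [5]. Theorems 3.6 and 4.1 therefore also hold for disjunctions.

## 5 Conclusion

We determined, up to constant factors and for every tree size limit, the expected time that RLS-GP with AND, OR and subtree deletion needs to evolve a conjunction from the complete truth table. For $\ell=(1+c)n$, the previous bound of $O(n^2\log^2n)$ improves to $\Theta(n\log n)$. The same bound holds without a limit, which solves the open problem of [4]. For $\ell-n=o(n)$, the limit provably slows the algorithm down.

This agrees qualitatively with the experiments in [4]. For $n=16$, they report average runtimes of $544.6$, $228.3$ and $221.0$ for $\ell=n$, $\ell=2n$ and $\ell=\infty$, respectively. Our constants are very large, however, and the results say nothing quantitative about such small instances.

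Finding the leading constant remains open. It would also be interesting to extend the potential function to the (1+1) GP, which may combine several mutations in one iteration, and to negated literals, for which programs are no longer monotone.
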